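# Which losses benefit from active learning? Minimax rates through the curvature of the Bayes risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regression function is smooth, choosing which labels to request improves the rate of convergence in classification, but not in least squares regression. We determine what happens for every bounded loss. There are $K+1$ classes, and the covariates have a known density, bounded above and below on $[0,1]^d$, with $d\ge K$. The vector of class probabilities is Hölder of known order, and its law has a bounded density. The answer is governed by the Laplacian of the negative Bayes risk, which is a measure on the probability simplex. All nontrivial losses have the same passive minimax rate, and the ratio of the active to the passive minimax excess risk tends to zero if and only if this measure is singular. When the class probabilities are bounded away from zero, we obtain the active minimax rate of every such loss up to constant factors. It is attained by a rejection algorithm whose uncertainty score is a smoothed version of the measure. No loss has a faster rate than classification, and every exponent between those of classification and regression occurs.

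## 1 Introduction

In many prediction problems the covariates are plentiful and the labels are expensive. An active learner chooses the points to be labeled, using the answers received so far. Nonparametric theory gives two opposite verdicts on the value of this choice. Suppose that the regression function is Lipschitz on $[0,1]^d$ and that $N$ labels are available.

* For the squared loss, the minimax rate is $N^{-2/(2+d)}$ with or without active sampling (Castro et al., 2005).
* For the misclassification loss, under strong density and margin exponent one, active sampling improves $N^{-2/(2+d)}$ to $N^{-2/(1+d)}$, up to logarithms (Minsker, 2012).

The data can be the same in the two problems, so the difference comes from the loss. Many other losses are in use: a prediction may lead to an abstention, a set of labels, a price or a further test. We ask which of these problems benefit from active learning, and by how much.

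Our starting point is the work of Denis et al. (2022), who obtain the rate $N^{-2/(1+d)}$, up to logarithms, by *rejection*. At each step their algorithm settles the points with a confident score and passes the others to the next step. In place of a margin condition, they assume that the score has a bounded density. A margin condition refers to the decision threshold of one particular loss, whereas their assumption singles out no threshold. It therefore gives one statistical model in which all losses can be compared.

We carry out this comparison for any Hölder smoothness and for $K+1\le d+1$ classes. To a bounded loss we attach its *curvature measure* $\mu$, the Laplacian of its negative Bayes risk. For binary labels, $\mu$ is a point mass for the misclassification loss and is uniform for the squared loss. We show that, in this model, active learning has an unbounded advantage exactly when $\mu$ is singular with respect to Lebesgue measure. When the class probabilities stay away from zero, we compute the active minimax rate from $\mu$.

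Section 2 reviews related work. Section 3 gives the algorithm and the main theorems, and Section 4 treats implementation and examples. Section 5 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Active learning

Castro and Nowak (2008) established minimax rates for active classification with a smooth decision boundary. For a $\beta$-Hölder regression function, under strong density and margin exponent one, the results of Minsker (2012) and Locatelli et al. (2017) give the active rate $N^{-2\beta/(2\beta+d-\beta\wedge1)}$ up to logarithms. The corresponding passive rate is $N^{-2\beta/(2\beta+d)}$ (Audibert and Tsybakov, 2007). The active algorithms refine a partition where the label remains uncertain, and ours follows the same pattern.

### 2.2 Losses and their curvature

The description of a decision problem by its concave Bayes risk is classical (Savage, 1971). For binary labels, Schervish (1989) represents proper losses as mixtures of cost-weighted misclassification losses, and our measure $\mu$ is his mixing measure. The reject option of Chow (1970) has two atoms. The curvature of regret has also been studied in contextual linear optimization (Ziliaskopoulos et al., 2026).

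We borrow three ideas from analysis. Partitions adapted to a measure go back to Birman and Solomyak (1967). Our critical resolution is modeled on the critical radius of Shen (1999). The limit (5) below is an analogue of Zador's formula in quantization, where the singular part of a measure also disappears (Graf and Luschgy, 2000).

### 2.3 Active learning beyond the misclassification loss

Nonparametric active rates are known for abstention (Shekhar et al., 2019), multiclass classification (Kpotufe et al., 2022) and cost-sensitive classification (Ndjia Njike and Siebert, 2023). Liu et al. (2023) give a margin-based method for linear optimization over a polytope. These problems have finitely many relevant actions, and the analyses use the distance to a tie between actions. That distance need not be informative for infinitely many actions, since the ties may be dense. Beygelzimer et al. (2009) treat general losses over a hypothesis class, and Huang et al. (2026) study Bayesian acquisition driven by the loss. We know of no earlier characterization of the losses for which active sampling improves the nonparametric rate.

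### 2.4 Contributions

The following results hold for nontrivial bounded losses, with $K\le d$, under Assumptions 3.2–3.4.

* We prove that the advantage of active learning is unbounded if and only if $\mu$ is singular, and that no loss has a faster rate than classification.
* For class probabilities bounded away from zero, we determine the active minimax rate of every loss up to constants.
* We give a rejection algorithm that attains this rate within a deterministic budget, given the smoothness and the marginal. For Lipschitz binary classification, its expected excess risk has the rate of Denis et al. (2022) without logarithmic factors.

## 3 Active learning with rejection for a general loss

### 3.1 Notations and definitions

Let $X\in[0,1]^d$ have law $\Pi$, and let $Y\in\{0,\dots,K\}$, where $1\le K\le d$. Put
$$\bar Y=(\mathbf 1_{\{Y=y\}})_{y=1}^K,\qquad \eta(x)=\mathbb E[\bar Y\mid X=x]\in\mathbb R^K .$$
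For a vector, $|\cdot|$ is the supremum norm, and $B(v,r)$ is the closed ball for this norm. For a set, $|\cdot|$ is Lebesgue measure.

We identify an action $a$ with its vector of losses $(\ell(a,y))_{y=0}^K$. A *bounded loss* is a nonempty compact set of such vectors. For $v\in\mathbb R^K$, define
$$\ell_a(v)=\ell(a,0)+\sum_{y=1}^K v_y\big(\ell(a,y)-\ell(a,0)\big),\qquad G(v)=-\min_a\ell_a(v),$$
and let $a(v)$ be a Borel choice of minimizer. The regret of an action and the excess risk of a decision rule $g$ are
$$\operatorname{reg}(a,v)=\ell_a(v)+G(v),\qquad \mathcal E(g)=\int\operatorname{reg}(g(x),\eta(x))\,\Pi(dx).$$
The function $G$ is convex and Lipschitz on $\mathbb R^K$. Its distributional derivatives $\partial_j^2G$ are therefore nonnegative Radon measures.

**Definition 3.1 (Curvature measure).** The curvature measure of the loss is $\mu=\sum_{j=1}^K\partial_j^2G$. Its smoothed version at resolution $r>0$ is
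$$\kappa_r(v)=r^{-K}\int\Big(1+\frac{|u-v|}{r}\Big)^{-m}\mu(du),\qquad m=3K+1.$$

Fix $\tau\in[0,\frac1{2K+2}]$. Let $V=V_\tau$ be the set of $v$ whose $K+1$ class probabilities are all at least $\tau$, and let $V^\circ$ be its interior. The choice $\tau=0$ gives the whole simplex. We call the loss *nontrivial* if $\mu(V^\circ)>0$. Otherwise $G$ is affine on $V$ and a constant action is optimal.

An active learner sequentially chooses at most $N$ points, possibly at random, and receives a conditionally independent label at each. Our lower bounds allow arbitrary points. Our algorithm only samples from conditional laws $\Pi(\cdot\mid R)$.

For a smoothness $\beta>0$, we write
$$b=\beta\vee1,\qquad D=\frac d{\beta\wedge1},\qquad \gamma=2b+D,\qquad \nu=2b+\gamma-K,\qquad r_k=2^{-k(\beta\wedge1)}.$$
A dyadic cell of level $k$ has side $2^{-k}$ and volume $r_k^D$. On such a cell, $\eta$ varies by $O(r_k)$, and $r_k^{-2b}$ labels suffice to estimate it with error $O(r_k^b)$. Working at resolution $r$ thus costs $r^{-\gamma}$ labels per unit volume. Note that $\gamma-K\ge2b$.

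### 3.2 Overall description of the algorithm

Let $R$ be a dyadic cell of level $k$, with center $x_R$. Let $(\varphi_j^R)_j$ be a basis of the polynomials of degree less than $\beta$, orthonormal for the uniform probability on $R$. To *process* $R$, we request the labels of $n_k=\lceil r_k^{-2b}\rceil$ points drawn from $\Pi(\cdot\mid R)$ and compute
$$\hat\eta_R(x)=\sum_j\varphi_j^R(x)\,\frac1{n_k}\sum_{i=1}^{n_k}\bar Y_i\,\varphi_j^R(X_i)\frac{\Pi(R)}{|R|\,p_X(X_i)},\tag{1}$$
where $p_X$ is the density of $\Pi$. The *uncertainty score* of the cell is
$$\xi(R)=\xi_k(\hat\eta_R(x_R)),\qquad\text{where}\quad \xi_k(v)=r_k^{2b+\gamma}\kappa_{r_k}(v).\tag{2}$$

Given a threshold $\theta>0$, start from $A_0=[0,1]^d$. Step $k\ge0$ is as follows.

* Process every cell of level $k$ in the uncertain region $A_k$.
* If $\xi(R)\le\theta$, accept $R$ and set $\hat g_\theta(x)=a(\hat\eta_R(x))$ on $R$.
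* Otherwise reject $R$. The rejected cells form $A_{k+1}$.

The procedure stops, since $0<\xi(R)\le Cr_k^{2b+\gamma-1}$ by Lemma A.2. We use the same sample in a given cell for all thresholds. The number $T(\theta)$ of labels is then a nonincreasing, right-continuous function of $\theta$. It equals $1$ for large $\theta$ and tends to infinity as $\theta\to0$. The output is
$$\hat g=\hat g_{\hat\theta},\qquad \hat\theta=\min\{\theta>0:T(\theta)\le N\}.\tag{3}$$
Section 4.1 explains how to find it with at most $N$ requests.

### 3.3 Theoretical guarantees

#### 3.3.1 Assumptions

**Assumption 3.2 (Smoothness).** The derivatives of $\eta$ of order at most $l=\lceil\beta\rceil-1$ are bounded by $L$. Those of order $l$ are $(\beta-l)$-Hölder with constant $L$.

**Assumption 3.3 (Strong density).** The density $p_X$ is known, and $L^{-1}\le p_X\le L$ on all of $[0,1]^d$.

**Assumption 3.4 (Score regularity).** The function $\eta$ takes values in $V$, and $\eta(X)$ has a Lebesgue density bounded by $L$.

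For $K=1$ and $\tau=0$, the last assumption is that of Denis et al. (2022), up to a factor two in the constant. We write $\mathcal M_N^{\rm act}$ for the minimax value of $\mathbb E\,\mathcal E(\hat g)$ over this model among active learners with budget $N$. We write $\mathcal M_N^{\rm pas}$ for the same quantity with $N$ i.i.d. pairs. Throughout, $L\ge L_0$, where $L_0$ depends only on $(\beta,d,K)$.

#### 3.3.2 Rates of convergence

Think of $\theta$ as the price of a label. Near a value $v$ of the regression function, working at resolution $r$ leaves an average regret of order $r^{2b-K}\mu(B(v,r))$ and costs $\theta r^{-\gamma}$. Balancing these quantities leads to the *critical resolution* and its total cost in labels:
$$\rho_\theta(v)=\min\{r>0:\ r^{\nu}\mu(B(v,r))\ge\theta\},\qquad I(\theta)=\int_V\rho_\theta(v)^{-\gamma}\,dv.\tag{4}$$
For a nontrivial loss, $I$ is continuous and nonincreasing, with limits $\infty$ and $0$ (Appendix A). Let $\theta_N$ be the largest solution of $I(\theta)=N$, and put
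$$\psi_N=N\theta_N .$$

**Theorem 3.5 (Minimax rates).** *Let $\beta>0$, $K\le d$ and $L\ge L_0$. Consider a nontrivial bounded loss under Assumptions 3.2–3.4. There are $c,C,N_0>0$ such that the following hold for $N\ge N_0$.*

1. *The rule (3) satisfies $\mathbb E\,\mathcal E(\hat g)\le C\psi_N$, uniformly over the model.*
2. *If $\tau>0$, then $\mathcal M_N^{\rm act}\ge c\,\psi_N$.*
3. $cN^{-2\beta/(2\beta+d)}\le\mathcal M_N^{\rm pas}\le CN^{-2\beta/(2\beta+d)}$.

*The constants depend only on $(\beta,d,K,L,\tau)$, a bound on $|\ell|$, a closed cube $E_0\subset V^\circ$ and a positive lower bound on $\mu(E_0)$.*

No regularity of $\mu$ is assumed. The next theorem compares the two rates.

**Theorem 3.6 (When active learning helps).** *Take the setting of Theorem 3.5, with $\tau=0$ allowed. Let $f$ be the density of the absolutely continuous part of $\mu$, and let $q=(2\beta+d)/(4\beta+d)$. Then*
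$$\lim_{N\to\infty}N^{\frac{2\beta}{2\beta+d}}\,\psi_N=2^K\Big(\int_Vf^q\Big)^{1/q}.\tag{5}$$

1. *If $\mu$ is singular on $V$, that is, $f=0$ almost everywhere on $V$, then $\mathcal M_N^{\rm act}/\mathcal M_N^{\rm pas}\to0$.*
2. *Otherwise $\mathcal M_N^{\rm act}\asymp\mathcal M_N^{\rm pas}$.*
3. *In both cases, $\mathcal M_N^{\rm act}\ge cN^{-2\beta/(2\beta+d-\beta\wedge1)}$ for large $N$.*

A singular measure may have full support. Active learning can therefore help even when the Bayes risk is strictly concave, so that no action is optimal on an open set. The first statement does not assert a polynomial gain. Under a regularity condition, the gain is determined by the dimension of $\mu$.

**Corollary 3.7 (Curvature of dimension $s$).** *In the setting of Theorem 3.6, suppose that for some $s\in[K-1,K]$, all $v\in V$ and all $r\le1$,*
$$\mu(B(v,r))\le Cr^s,\qquad \big|\{u\in V:\operatorname{dist}(u,\operatorname{supp}\mu)\le r\}\big|\le Cr^{K-s}.$$
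*Then*
$$\mathcal M_N^{\rm act}\asymp N^{-\frac{2\beta}{2\beta+d-(K-s)(\beta\wedge1)}}.$$

## 4 Practical considerations

### 4.1 Uncertain region

The algorithm does not need to know $\theta_N$. Process the root cell and set $\theta$ equal to its score. Then repeatedly lower $\theta$ just below the largest score of an accepted cell and complete the resulting refinements, keeping all earlier samples. Stop before the first request that would exceed the budget, and return the last completed rule. The sets of processed cells are nested, so this rule is (3).

Each score requires one integral against $\mu$. For the binary misclassification loss, $\mu=2\delta_{1/2}$ and
$$\kappa_r(v)=\frac2r\Big(1+\frac{|v-1/2|}r\Big)^{-4}.$$
Each step then rejects the cells where $\max(\hat\eta,1-\hat\eta)$ is small at the center, as in Denis et al. (2022). The polynomial tail of the kernel makes early steps more cautious than late ones. This is what removes the logarithmic factors.

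### 4.2 Illustrative examples

**Finitely many actions.** Here $G$ is polyhedral and $\mu$ is carried by finitely many hyperplanes. If the loss is nontrivial, Corollary 3.7 applies with $s=K-1$. Abstention at a fixed cost, cost-sensitive classification and set-valued prediction with a size penalty all have the classification rate.

**Rejection followed by a test.** Let $K=1$. Suppose that a rejected point receives, at a fixed cost, a test whose outcome has a known law given $Y$ and is conditionally independent of $X$. The learner chooses how to turn this outcome into a label. If the test has finitely many outcomes, the previous example applies.

Suppose instead that the outcome is $\mathcal N(Y,1)$, and that the cost is less than $1/2-\Phi(-1/2)$, where $\Phi$ is the standard normal distribution function. Testing is then optimal on an interval around $1/2$, with cutoff $t(v)=1/2+\log((1-v)/v)$. On this interval,
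$$G'(v)=1-\Phi(t(v))-\Phi(t(v)-1),$$
so $G''$ is a positive continuous function. By Theorem 3.6, active learning no longer improves the rate.

**Forecasts on a grid.** Let $K=1$, and take the squared loss with actions $\{0,1/M,\dots,1\}$, where $M\ge3$. Then $\mu$ has $M$ equally spaced atoms of mass $2/M$. In (4), $\rho_\theta(v)$ is of order $(M\theta)^{1/\nu}+\operatorname{dist}(v,\operatorname{supp}\mu)$ when $(M\theta)^{1/\nu}\le1/M$, and of order $\theta^{1/(\nu+1)}$ otherwise. For $\beta=1$ and $\tau>0$, Theorem 3.5 gives, uniformly in $M$,
$$\mathcal M_N^{\rm act}\asymp\min\big\{(M/N)^{2/(1+d)},\ N^{-2/(2+d)}\big\}.$$

**Intermediate exponents.** For a nonatomic probability measure $\mu$ on $(0,1)$, Schervish's loss
$$\ell(t,y)=\int\big[u(1-y)\mathbf 1_{\{t>u\}}+(1-u)y\mathbf 1_{\{t\le u\}}\big]\mu(du),\qquad t\in[0,1],$$
has curvature measure $\mu$. Take a uniform self-similar Cantor measure of dimension $s\in(0,1)$ on $[1/3,2/3]$. For $\beta=1$ the rate is $N^{-2/(1+d+s)}$. For any $\beta$, these losses give every exponent between those of classification and regression.

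## 5 Conclusion and perspectives

In the model studied here, the contrast between classification and regression is one case of a criterion valid for all nontrivial bounded losses: active learning improves the rate exactly when the curvature of the Bayes risk is singular. The same curvature tells a rejection algorithm where to sample.

Several questions remain. We do not claim that $\psi_N$ is sharp for every loss when $\tau=0$, since the label variance vanishes at the boundary of the simplex. Our algorithm uses local polynomials and knows $\beta$ and $\Pi$. It would be useful to adapt to these at constant cost, and to treat unbounded losses.

# Appendix

The constants $c,C>0$ may change from line to line. They never depend on $N$, on $\theta$ or on the distribution in the model.

## A Technical results

**Lemma A.1 (Regret and curvature).** *Let $u,v\in\mathbb R^K$ and $r>0$.*

*(a) $\mu(B(v,r))\le Cr^{K-2}\sup_{w\in B(v,2r)}\operatorname{reg}(a(v),w)$. In particular, $\mu(B(v,r))\le Cr^{K-1}$.*

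*(b) If $|u-v|\le r$, then $\operatorname{reg}(a(u),v)\le Cr^{2-K}\mu(B(v,5Kr))$.*

*Proof.* The function $F_u=\operatorname{reg}(a(u),\cdot)$ is convex, nonnegative and Lipschitz. It vanishes at $u$, and its Laplacian is $\mu$.

(a) Take a smooth $\chi\ge\mathbf 1_{B(v,r)}$, supported in $B(v,2r)$, with $|\Delta\chi|\le Cr^{-2}$. Then $\mu(B(v,r))\le\int F_v\,\Delta\chi$, which gives the first bound. The second follows because $F_v\le Cr$ on $B(v,2r)$.

(b) Write $B_2$ for Euclidean balls, and let $\bar F(t)$ be the mean of $F_u$ on the boundary of $B_2(u,t)$. The function $\bar F$ is convex and nondecreasing, with $\bar F(0)=0$. Convexity and Green's formula, justified by mollification, give
$$\bar F(t)\le\bar F(2t)-\bar F(t)=c_K\int_t^{2t}z^{1-K}\mu(B_2(u,z))\,dz\le Ct^{2-K}\mu(B(u,2t)).$$
Put $t=2\sqrt K r$. By Jensen's inequality, $F_u(v)$ is at most the mean of $F_u$ on $B_2(v,t/2)$. This ball lies in $B_2(u,t)$, so $F_u(v)\le2^K\bar F(t)$. Finally, $B(u,2t)\subset B(v,5Kr)$. ∎

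**Lemma A.2 (Smoothed curvature).** *Let $u,v\in\mathbb R^K$ and $0<\delta\le r$.*

*(a) The part of $\mu$ at distance at least $z\ge0$ from $v$ contributes at most $Cr^{-1}(1+z/r)^{-4}$ to $\kappa_r(v)$.*

*(b) $\kappa_r(u)\le(1+|u-v|/r)^m\kappa_r(v)$.*

*(c) $\operatorname{reg}(a(u),v)\le C(1+|u-v|/\delta)^{m+1}\delta^2\kappa_\delta(v)$.*

*(d) $\int_{B(v,r)}\kappa_\delta\le Cr^K\kappa_r(v)$.*

*Proof.* (a) By Lemma A.1(a), the shell $\{w:2^j\le1+|w-v|/r<2^{j+1}\}$ contributes at most $Cr^{-1}2^{-j(m-K+1)}$. Sum over the $j$ with $2^{j+1}>1+z/r$, and use $m-K+1\ge4$.

(b) This follows from $1+|w-v|/r\le(1+|w-u|/r)(1+|u-v|/r)$.

(c) Let $t=1+|u-v|/\delta$. Apply Lemma A.1(b) with radius $t\delta$, and use $\mu(B(v,5Kt\delta))\le(1+5Kt)^m\delta^K\kappa_\delta(v)$.

(d) By Fubini's theorem, it suffices to show that for every $u$,
$$\int_{B(v,r)}\delta^{-K}(1+|u-w|/\delta)^{-m}\,dw\le C(1+|u-v|/r)^{-m}.$$
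The left side is always at most $C$, which settles the case $|u-v|\le2r$. Otherwise it is at most $Cr^K\delta^{m-K}|u-v|^{-m}\le C(r/|u-v|)^m$. ∎

We next record some properties of (4). The minimum exists because $r\mapsto r^\nu\mu(B(v,r))$ is nondecreasing and right-continuous, with limits $0$ and $\infty$. Inclusion of balls shows that $\rho_\theta$ is 1-Lipschitz, and that $\rho_\theta\le1$ on $V$ when $\theta\le\mu(V)$. For $t\ge1$ we have $\rho_\theta\le\rho_{t\theta}\le t^{1/\nu}\rho_\theta$, so $I$ is continuous and nonincreasing. Lemma A.1(a) gives
$$\rho_\theta\ge c\,r_*,\qquad r_*=\theta^{1/(2b+\gamma-1)}.\tag{6}$$
Hence $I$ is finite and tends to zero at infinity. The next lemma shows that $I(\theta)\to\infty$ as $\theta\to0$. Thus $\theta_N$ exists and tends to zero.

**Lemma A.3 (Covering at the critical resolution).** *Let $E\subset V$ be compact and convex with nonempty interior, and let $\theta\le\mu(V)$. There are finitely many $v_i\in E$, with $\rho_i=\rho_\theta(v_i)$, such that the balls $B_i=B(v_i,\rho_i/2)$ cover $E$ and*
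$$\mu(B_i)\le C\theta\rho_i^{-\nu},\qquad \sum_i\rho_i^{K-\gamma}\le C_E\int_E\rho_\theta^{-\gamma}.\tag{7}$$
*If also $\mu(B(v,r))\le Cr^s$ for some $s\ge0$, all $v\in E$ and all $r\le1$, then*
$$\int_E\rho_\theta^{-\gamma}\ge c_E\,\mu(E)\,\theta^{-\omega_s},\qquad\omega_s=\frac{\gamma-K+s}{\nu+s}.\tag{8}$$

*Proof.* Take a maximal family of points $v_i\in E$ for which the balls $B(v_i,\rho_i/10)$ are disjoint. It is finite by (6). For every $v\in E$, maximality and the Lipschitz property give an $i$ with
$$|v-v_i|\le\frac{\rho_\theta(v)+\rho_i}{10}\le\frac{2\rho_i+|v-v_i|}{10},$$
so $v\in B_i$. The first bound in (7) follows from the minimality in (4). By convexity, $E\cap B(v_i,\rho_i/10)$ has volume at least $(\rho_i/10)^K|E|$. On this set $\rho_\theta\le2\rho_i$, which gives the second bound. Finally,
$$\mu(E)\le\sum_i(C\rho_i^s)^{1-\omega_s}(C\theta\rho_i^{-\nu})^{\omega_s}=C\theta^{\omega_s}\sum_i\rho_i^{K-\gamma}.\qquad∎$$

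By Lemma A.1(a), inequality (8) always applies with $s=K-1$. We write $\omega=\omega_{K-1}=(\gamma-1)/(2b+\gamma-1)$, so that
$$r_*^{1-\gamma}=\theta^{-\omega}\le C\,I(\theta)\qquad\text{for }\theta\le\mu(V).\tag{9}$$

**Lemma A.4 (Sum over the steps).** *Define*
$$S(\theta)=\sum_{k\ge0}\int_V\min\big\{\theta r_k^{-\gamma},\ r_k^{2b}\kappa_{r_k}(v)\big\}\,dv .$$
*For $\theta\le\mu(V)$ and $t\ge1$,*
$$S(\theta)\ge c\,\theta I(\theta),\qquad S(t\theta)\le Ct^{2/3}\,\theta I(\theta).$$

*Proof.* Given $v\in V$, choose $k$ with $\rho_\theta(v)\le r_k\le2\rho_\theta(v)$. Then $\kappa_{r_k}(v)\ge c\theta r_k^{-2b-\gamma}$, so the $k$-th integrand at $v$ is at least $c\theta\rho_\theta(v)^{-\gamma}$. This proves the first inequality.

For the second, note that $S$ is monotone and subadditive as a function of the measure. Take the cover of Lemma A.3 with $E=V$. We bound separately the contributions of each $\mu|_{B_i}$ and of $\mu|_{V^c}$, using $\min(x,y)\le x^{2/3}y^{1/3}$ at coarse resolutions.

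*The measure $\mu|_{B_i}$.* Its mass $w$ satisfies $w\rho_i^{2b}\le C\theta\rho_i^{K-\gamma}$, and its smoothed version has integral at most $Cw$. The steps with $r_k\le\rho_i$ therefore contribute at most $Cw\rho_i^{2b}$.

For $r=r_k>\rho_i$, the smoothed version is at most $Cwr^{-K}(1+|v-v_i|/r)^{-m}$. Since $m/3>K$, this step contributes at most
$$C(t\theta r^{K-\gamma})^{2/3}(wr^{2b})^{1/3}.$$
The exponent of $r$ is negative because $\gamma-K\ge2b$. The total contribution of $\mu|_{B_i}$ is thus at most $Ct^{2/3}\theta\rho_i^{K-\gamma}$. By (7), the sum over $i$ is at most $Ct^{2/3}\theta I(\theta)$.

*The measure $\mu|_{V^c}$.* Let $z(v)=\operatorname{dist}(v,V^c)$. Since $|\{v\in V:z(v)\le u\}|\le Cu$, we have $\int_V(1+z/r)^{-4/3}\le Cr$. By Lemma A.2(a), the step of resolution $r$ contributes at most
$$C\min\big\{r^{2b},\ (t\theta r^{1-\gamma})^{2/3}r^{2b/3}\big\}.$$
Use the first term for $r\le r_*$ and the second for $r>r_*$. Both sums are geometric, and $r_*^{2b}=\theta r_*^{1-\gamma}$. The total is at most $Ct^{2/3}\theta r_*^{1-\gamma}$, and (9) concludes. ∎

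## B Proof of Theorem 3.5: upper bounds

Attach a sample to every dyadic cell in advance. For a cell $R$ of level $k$, put
$$Z_R=1+r_k^{-b}\sup_R|\hat\eta_R-\eta| ,$$
and write $Z_k(x)=Z_R$ for $x\in R$.

The mean of (1) is the orthogonal projection of $\eta$ on the polynomials of degree less than $\beta$. This projection is bounded in supremum norm, uniformly in $R$. By Taylor's formula, the bias is therefore at most $C2^{-k\beta}=Cr_k^b$. The summands in (1) are bounded by Assumption 3.3. Hoeffding's inequality then shows that every moment of $Z_R$ is bounded, uniformly in $R$ and over the model.

**Lemma B.1 (Cost and excess risk at a fixed threshold).** *There is a nondecreasing random function $H$ such that, for all $\theta>0$,*
$$\mathcal E(\hat g_\theta)\le H(\theta),\qquad\|H(\theta)\|_{L^6}\le CS(\theta),\qquad\theta\,\|T(\theta)-1\|_{L^6}\le CS(\theta).$$

*Proof.* For $x$ in a cell $R$ of level $k$, we have $|\hat\eta_R(x_R)-\eta(x)|\le CZ_Rr_k$. Lemma A.2(b) gives
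$$(CZ_R)^{-m}\,\xi_k(\eta(x))\le\xi(R)\le(CZ_R)^m\,\xi_k(\eta(x)).$$

If $R$ is rejected, then $1\le CZ_R^m\min\{1,\xi_k(\eta(x))/\theta\}$ on $R$. Processing its children costs $2^dn_{k+1}\le Cr_k^{-\gamma}\Pi(R)$ labels. Hence
$$\theta\,(T(\theta)-1)\le C\sum_k\int Z_k^m\,r_k^{-\gamma}\min\{\theta,\xi_k(\eta)\}\,d\Pi .$$
Minkowski's inequality and Assumption 3.4 bound the $L^6$ norm of the right side by $CS(\theta)$.

Put $w_k=\min\{1,\theta/\xi_k\}$ and $\delta_k=r_k^b$. If $R$ is accepted, then $1\le CZ_R^m\,w_k(\eta(x))$ on $R$. By Lemma A.2(c),
$$\mathcal E(\hat g_\theta)\le H(\theta):=C\sum_k\int Z_k^{2m+1}\,r_k^{2b}\,\kappa_{\delta_k}(\eta)\,w_k(\eta)\,d\Pi .$$
This function is nondecreasing in $\theta$, and as before $\|H(\theta)\|_{L^6}\le C\sum_kr_k^{2b}\int_V\kappa_{\delta_k}w_k$.

By Lemma A.2(b), $w_k$ varies by at most a constant factor on a ball of radius $r_k$. Also $|V\cap B(v,r_k)|\ge cr_k^K$ for $v\in V$. Fubini's theorem and Lemma A.2(d) yield
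$$\int_V\kappa_{\delta_k}w_k\le Cr_k^{-K}\int_Vw_k(v)\int_{B(v,r_k)}\kappa_{\delta_k}(u)\,du\,dv\le C\int_V\kappa_{r_k}w_k .$$
Since $r_k^{2b}\kappa_{r_k}w_k$ is the $k$-th integrand of $S(\theta)$, the lemma follows. ∎

*Proof of statement 1.* Let $N$ be large enough that $\theta_N\le\mu(V)$. Lemma A.4 gives $S(2^j\theta_N)\le C2^{2j/3}\psi_N$ for $j\ge0$. By Markov's inequality,
$$\mathbb P(\hat\theta>2^j\theta_N)=\mathbb P\big(T(2^j\theta_N)-1\ge N\big)\le\Big(\frac{C2^{2j/3}\psi_N}{2^j\theta_NN}\Big)^6\le C4^{-j}.$$
The monotonicity of $H$ and the Cauchy–Schwarz inequality now give
$$\mathbb E\,\mathcal E(\hat g)\le\mathbb EH(\theta_N)+\sum_{j\ge0}\|H(2^{j+1}\theta_N)\|_{L^2}\,\mathbb P(\hat\theta>2^j\theta_N)^{1/2}\le C\psi_N\sum_{j\ge0}2^{-j/3}.\qquad∎$$

*Proof of the upper bound in statement 3.* Choose $k$ with $r_k\asymp N^{-1/\gamma}$. On each cell $R$ of level $k$, estimate the coefficients in (1) by
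$$\frac1N\sum_{i=1}^N\frac{\bar Y_i\,\varphi_j^R(X_i)\mathbf 1_R(X_i)}{|R|\,p_X(X_i)}.$$
The summands have size and variance at most $C/|R|$, and $N|R|\asymp r_k^{-2b}$. By Bernstein's inequality, the corresponding $Z_R$ again has bounded moments. By Lemma A.2(c), the plug-in rule has expected excess risk at most $Cr_k^{2b}\int_V\kappa_{\delta_k}$. The integral is bounded, by Lemma A.2(a) and (d) with $r=1$. Finally, $2b/\gamma=2\beta/(2\beta+d)$. ∎

## C Proof of Theorem 3.5: lower bounds

We may assume $\tau>0$. Indeed, the model with $\tau=0$ contains those with $\tau'>0$, and $E_0\subset V_{\tau'}^\circ$ for small $\tau'$.

There is a finite family $\mathcal W$ of parallelepipeds in $V$ whose interiors cover $V^\circ$. For the full simplex, let $\epsilon=1/(2K(K+1))$ and single out one class. Let each of the other $K$ probabilities range over an interval $[j\epsilon,(j+2)\epsilon]$, with $j\ge0$ an integer, and keep the resulting sets that lie in the simplex. Any interior point is covered by singling out its most likely class. For $V_\tau$, apply a homothety, whose ratio is at least $1/2$.

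After subdividing $E_0$, we can also fix a closed cube $E$, interior to some member of $\mathcal W$, with $\mu(E)\ge c$.

Take $\Pi$ uniform. Given $W\in\mathcal W$, an affine change of the first $K$ coordinates lets us write $x=(v,z)$, uniformly distributed on $W\times[0,1]^{d-K}$. This changes Hölder norms by a factor depending only on $(\beta,d,K)$. We perturb the regression function $(v,z)\mapsto v$.

**Lemma C.1 (Local perturbations).** *There is $\bar r>0$ with the following property. Let $B(w_i,9K\rho_i)\subset W$ be finitely many disjoint balls with $\rho_i\le\bar r$. For each $i$ there are at least $c\rho_i^{K-D}$ disjoint open cubes $U\subset B(w_i,9K\rho_i)\times[0,1]^{d-K}$, with $\Pi(U)\le C\rho_i^D$, and functions $f_U$ vanishing outside $U$, with $|f_U|\le C\rho_i^b$, such that:*

*(a) for all signs $\sigma$, the function $\eta_\sigma=v+\sum_U\sigma_Uf_U$ satisfies Assumptions 3.2 and 3.4 with $L=L_0$;*

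*(b) for each cube $U$ attached to $i$,*
$$\operatorname{gap}(U):=\int_U\big[G(v+f_U)+G(v-f_U)-2G(v)\big]d\Pi\ \ge\ c\,\rho_i^{2b+D-K}\mu(B(w_i,\rho_i)).$$

*Proof.* We describe the construction for one ball and drop the index $i$. The integrand in (b) is nonnegative by convexity. Let $e_1,\dots,e_K$ be the coordinate vectors.

*Case $\beta\ge1$.* Choose $j$ with $(\partial_j^2G)(B(w,\rho))\ge\mu(B(w,\rho))/K$. Pack $[0,1]^{d-K}$ with at least $c\rho^{K-d}$ disjoint cubes $B(z_U,3\rho)$, and let $U$ be the interior of $B(w,3\rho)\times B(z_U,3\rho)$. If $d=K$, there is one such cube. Fix a smooth $\phi:\mathbb R^d\to[0,1]$, equal to one on $[-2,2]^d$ and supported in $(-3,3)^d$. Put
$$f_U(v,z)=\delta\,\phi\Big(\frac{v-w}\rho,\frac{z-z_U}\rho\Big)e_j,\qquad\delta=c_0\rho^\beta .$$
The supports are disjoint, so the Hölder norm of $\eta_\sigma$ is bounded by a constant. For a small constant $c_0$, we have $\delta\le\rho$, so $\eta_\sigma$ takes values in $W$, and the perturbation is $1/2$-Lipschitz in $v$. For each $z$, the map $v\mapsto\eta_\sigma(v,z)$ then has a 2-Lipschitz inverse. The density of $\eta_\sigma(X)$ is thus at most $2^K/|W|$.

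The integral formula for a second difference gives
$$\int_{B(w,2\rho)}\big[G(v+\delta e_j)+G(v-\delta e_j)-2G(v)\big]dv=\int_{-\delta}^{\delta}(\delta-|t|)\,(\partial_j^2G)\big(B(w+te_j,2\rho)\big)\,dt .$$
The right side is at least $\delta^2\mu(B(w,\rho))/K$. Integrating over $z\in B(z_U,2\rho)$ proves (b).

*Case $\beta<1$.* Put $h=\rho^{1/\beta}\le\rho$ and $\delta=8K\rho$. Take a grid of mesh $h$ starting at a corner of $B(w,\rho)\times[0,1]^{d-K}$. This set contains at least $c\rho^{K-D}$ grid cubes $U$. On each of them, with center $x_U$, consider the pyramid $\phi_U(x)=(1-2|x-x_U|/h)_+$.

For $v\in B(w,\rho)$, the ball $B(v,4\rho)$ lies in the convex hull of the points $v\pm\frac\delta2e_j$. The function $\operatorname{reg}(a(v),\cdot)$ is convex and nonnegative. Together with Lemma A.1(a), this gives
$$\sum_{j=1}^K\Big[G\big(v+\tfrac\delta2e_j\big)+G\big(v-\tfrac\delta2e_j\big)-2G(v)\Big]\ge\sup_{B(v,4\rho)}\operatorname{reg}(a(v),\cdot)\ge c\rho^{2-K}\mu(B(w,\rho)).$$
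Second differences of $G$ increase with the step, and $\phi_U\ge1/2$ on a fraction $2^{-d}$ of $U$. For each $U$, some $j$ therefore makes $f_U=\delta\phi_Ue_j$ satisfy (b). We keep the most frequent $j$ and the cubes that use it. Since $\delta=8Kh^\beta$, the Hölder norm of $\eta_\sigma$ is bounded by a constant.

It remains to bound the density. Fix all coordinates except $v_j$, which ranges over a segment of length $2\rho$. Only the $j$-th coordinate of $\eta_\sigma$ varies along this segment, and it is piecewise affine. There are two kinds of pieces.

* Where the perturbation is locally constant, the map is a translation. The shift takes at most three values, because all pyramids met by the segment have the same section.
* There are at most $4\rho/h$ other pieces. Their slopes have absolute value $|1\pm2\delta/h|\ge\delta/h$.

The image of Lebesgue measure on the segment therefore has density at most $3+4\rho/\delta\le4$. By Fubini's theorem, for each $z$ the image of Lebesgue measure on $B(w,\rho)$ has density at most $4$. It is supported in $B(w,9K\rho)$, and these enlarged balls are disjoint subsets of $W$. Elsewhere $\eta_\sigma=v$. The density of $\eta_\sigma(X)$ is thus at most $5/|W|$. ∎

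We now apply Assouad's method (see Tsybakov, 2009) to a sequential design. Write $\rho_U=\rho_i$ when $U$ is attached to $i$.

**Lemma C.2 (Testing the signs).** *Let $0\le s_U\le\operatorname{gap}(U)$. For any learner, let $\bar N_U$ be the expected number of requests in $U$ when $\sigma$ is uniformly distributed. Then the expected excess risk, averaged over $\sigma$, is at least*
$$\frac14\sum_Us_U\big(1-C\rho_U^{2b}\bar N_U\big).$$

*Proof.* Since $\ell_a$ is affine and $\ell_a\ge-G$, every action satisfies
$$\operatorname{reg}(a,v+f_U)+\operatorname{reg}(a,v-f_U)\ge G(v+f_U)+G(v-f_U)-2G(v).$$
Let $\sigma'$ be $\sigma$ with the sign of $U$ reversed, and let $P_\sigma,P_{\sigma'}$ be the laws of the whole interaction. By the last display, the expected regrets on $U$ under $\sigma$ and $\sigma'$ sum to at least
$$s_U\big(1-\mathrm{TV}(P_\sigma,P_{\sigma'})\big)\ge s_U\Big(\frac12-\frac14\mathrm{KL}(P_\sigma,P_{\sigma'})\Big).$$
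Here we used Pinsker's inequality and $\sqrt t\le(1+t)/2$.

All class probabilities are at least $\tau$. A request in $U$ therefore contributes at most $C\rho_U^{2b}$ to the divergence, and other requests contribute nothing. Apply the chain rule, average over $\sigma$ and sum over $U$. ∎

*Proof of statement 2.* Let $\theta$ be small. For $W\in\mathcal W$, define
$$E_W=\{v\in W:\ \rho_\theta(v)\le\bar r,\ B(v,9K\rho_\theta(v))\subset W\}.$$

*Step 1: one of these sets carries a fixed fraction of $I(\theta)$.* On $W\setminus E_W$, either $\rho_\theta>\bar r$ or $\rho_\theta(v)\ge\operatorname{dist}(v,W^c)/(9K)$. Together with (6), this gives
$$\int_{W\setminus E_W}\rho_\theta^{-\gamma}\le C+Cr_*^{1-\gamma}\le C\theta^{-\omega}.$$
Now take the $W$ whose interior contains $E$. On $E\setminus E_W$ we have $\rho_\theta\ge c$. By (8), $\int_{E_W}\rho_\theta^{-\gamma}\ge c\theta^{-\omega}-C$ for this $W$. Hence $J=\max_{W}\int_{E_W}\rho_\theta^{-\gamma}$ is at least $c\theta^{-\omega}$ for small $\theta$, and
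$$I(\theta)\le C(J+\theta^{-\omega})\le CJ.$$
Fix a $W$ attaining the maximum.

*Step 2: packing.* Select points $w_i\in E_W$ successively, with $\rho_i=\rho_\theta(w_i)$. Call $v\in E_W$ available if $B(v,9K\rho_\theta(v))$ misses all the balls $B(w_i,9K\rho_i)$ selected so far. At each stage, select an available point where $\rho_\theta$ is at most twice its infimum over the available points. By (6), the selection ends.

If $v$ ceases to be available at stage $i$, then $\rho_i\le2\rho_\theta(v)$ and $|v-w_i|\le27K\rho_\theta(v)$. Since $\gamma>K$,
$$J\le C\sum_i\int_{\mathbb R^K}(\rho_i+|v-w_i|)^{-\gamma}\,dv\le C\sum_i\rho_i^{K-\gamma}.$$

*Step 3: testing.* Apply Lemma C.1 to these balls. Since $\mu(B(w_i,\rho_i))\ge\theta\rho_i^{-\nu}$, we may take $s_U=c\theta\rho_U^{-2b}$ in Lemma C.2. Moreover,
$$\sum_U\rho_U^{-2b}\ge c\sum_i\rho_i^{K-\gamma}\ge cI(\theta),\qquad\sum_U\bar N_U\le N.$$
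For all small $\theta$ we obtain
$$\mathcal M_N^{\rm act}\ge c\,\theta\,\big(I(\theta)-C_1N\big).$$

*Step 4: choice of $\theta$.* Let $N'=\lceil C_1+1\rceil N$ and $\theta=\theta_{N'}$, so that $\mathcal M_N^{\rm act}\ge cN\theta_{N'}$. Put $t=\theta_N/\theta_{N'}\ge1$. By Lemma A.4,
$$cN\theta_N\le S(t\theta_{N'})\le Ct^{2/3}N'\theta_{N'} .$$
Hence $t^{1/3}\le CN'/N$. So $t$ is bounded by a constant, and $\mathcal M_N^{\rm act}\ge c\psi_N$. ∎

*Proof of the lower bound in statement 3.* Take the $W$ whose interior contains $E$, and let $\rho=c_1N^{-1/\gamma}$ for a small constant $c_1$. Cover $E$ by a grid of balls of radius $\rho$. These split into a bounded number of families, in each of which the $9K$-fold enlargements are disjoint. For large $N$, all the enlargements lie in $W$. One family satisfies $\sum_i\mu(B(w_i,\rho))\ge c$, and we apply Lemma C.1 to it.

A passive learner has $\bar N_U=N\Pi(U)\le CN\rho^D$. For small $c_1$, every factor $1-C\rho^{2b}\bar N_U$ in Lemma C.2 is at least $1/2$. Therefore
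$$\mathcal M_N^{\rm pas}\ge\frac18\sum_U\operatorname{gap}(U)\ge c\rho^{2b}\sum_i\mu(B(w_i,\rho))\ge cN^{-2b/\gamma}.\qquad∎$$

## D Proof of Theorem 3.6 and Corollary 3.7

*Proof of (5).* Put $\bar\mu_r(v)=r^{-K}\mu(B(v,r))$ and $\zeta_\theta(v)=\theta\rho_\theta(v)^{-2b-\gamma}$. Definition (4) gives
$$\lim_{r\uparrow\rho_\theta(v)}\bar\mu_r(v)\le\zeta_\theta(v)\le\bar\mu_{\rho_\theta(v)}(v).$$
By Lebesgue's differentiation theorem, $\bar\mu_r(v)\to2^Kf(v)$ as $r\to0$, for almost every $v$. On the support of $\mu$, we have $\rho_\theta(v)\to0$ as $\theta\to0$. Off the support, $\rho_\theta(v)$ is bounded below, and $f=0$ almost everywhere. In both cases $\zeta_\theta\to2^Kf$ almost everywhere.

For $\theta\le\mu(V)$, we have $\zeta_\theta\le\sup_{r\le1}\bar\mu_r$ on $V$. By the Hardy–Littlewood maximal inequality, this supremum exceeds $t$ on a subset of $V$ of volume at most $C/t$. Its $q$-th power is therefore integrable on $V$, because $q=\gamma/(\gamma+2b)<1$. Dominated convergence yields
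$$\theta^qI(\theta)=\int_V\zeta_\theta^q\longrightarrow\int_V(2^Kf)^q .$$
Since $N^{2b/\gamma}\psi_N=\big(\theta_N^qI(\theta_N)\big)^{1/q}$, this proves (5).

*Proof of the three statements.* If $\mu$ is singular on $V$, then (5) and statements 1 and 3 of Theorem 3.5 show that the ratio tends to zero.

For the other two statements, we may assume $\tau>0$. If $\tau=0$, we pass to a submodel with a small $\tau'>0$, chosen so that $\mu(V_{\tau'}^\circ)>0$ and, in the nonsingular case, $\int_{V_{\tau'}}f^q>0$.

In the nonsingular case, (5) and Theorem 3.5 give $\mathcal M_N^{\rm act}\ge cN^{-2\beta/(2\beta+d)}$. This is the passive rate, and $\mathcal M_N^{\rm act}\le\mathcal M_N^{\rm pas}$ always holds.

In all cases, (9) gives $N\ge c\theta_N^{-\omega}$. Hence $\psi_N\ge cN^{1-1/\omega}=cN^{-2b/(\gamma-1)}$, which proves the last statement. ∎

*Proof of Corollary 3.7.* Let $r=\theta^{1/(\nu+s)}$, with $\theta\le\mu(V)$. The first condition and (4) imply that $\rho_\theta(v)\ge\max\{cr,\operatorname{dist}(v,\operatorname{supp}\mu)\}$ on $V$. Summing over dyadic ranges of the distance, the second condition gives $I(\theta)\le Cr^{K-s-\gamma}=C\theta^{-\omega_s}$. The reverse inequality is (8). Therefore
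$$\psi_N\asymp N^{1-1/\omega_s}=N^{-2b/(\gamma-K+s)},$$
which is the stated rate. Theorem 3.5 concludes when $\tau>0$. When $\tau=0$, the upper bound is unchanged, and the lower bound follows from a submodel with a small $\tau'>0$, which inherits both conditions. ∎
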